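# A Short Proof of the Quantum Sample Complexity Bounds for Finite-horizon Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo et al. (2025) proved that $\tilde O(SA(H^{2.5}/\epsilon+H^3))$ queries to a quantum generative model yield an $\epsilon$-optimal policy, V-value functions and Q-value functions of a time-dependent, finite-horizon Markov decision process, for $\epsilon\le\sqrt H$. We give short proofs of this theorem and of its accompanying lower bounds. (1) For the upper bound, one pass of ordinary backward induction suffices. Its analysis is a single inequality for a quadratic potential, and the only quantum result it imports is amplitude estimation. The proof needs no variance reduction, variance estimation, one-sided estimators or total-variance lemma. It also removes the $H^3$ term and covers all $\epsilon\le H$. (2) For the lower bounds, one family of biased coins replaces the reduction from discounted problems and improves the quantum bounds by a factor of $\sqrt H$.

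## 1. Introduction

A Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$ can be solved by backward induction. If the transitions are available only through a simulator, each expectation in the recursion has to be estimated. A quantum computer estimates expectations quadratically faster than a classical one, so the remaining issue is how the errors accumulate over $H$ steps.

Luo et al. (2025) analyzed this for time-dependent MDPs. Their main algorithmic theorem is the correctness and complexity of **QVI-4** (their Theorems 4.5 and 4.6). Following Sidford et al. (2018) and Wang et al. (2021a), **QVI-4** runs logarithmically many epochs and splits each expectation into a reference term and a correction. It also estimates variances, shifts each estimate downward, and keeps its iterates monotone. The analysis compares the variances of the iterates with those of $V^*$ and then cites a total-variance lemma. Ambainis et al. (2025) independently took a similar route.

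The simplest later argument we know is that of Doriguello (2026). It dispenses with the epochs and finds a policy with $\tilde O(S\sqrt A H^{2.5}/\epsilon)$ queries. It retains the variance estimates, the one-sided shifts, the comparison with $V^*$ and the total-variance lemma, and it relies on the mean estimator of Kothari and O'Donnell (2023).

This raises a question: *does the theorem need any of these devices?* We show that it does not (Table 1). The contributions are the following.

- We prove that backward induction tolerates errors of either sign and of size $\lambda(\sigma^2+H)$, where $\sigma^2$ is the variance of the computed iterate (Lemma 3.3). With a direct use of amplitude estimation, this gives the full guarantee of **QVI-4** at lower cost (Section 3.1).
- The same lemma gives Doriguello's bound for every $\epsilon\le H$. This includes, up to logarithms, the **QVI-3** bound of Luo et al. (Section 3.2).
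- We prove the lower bounds of their Theorem 4.7 from first principles (Section 3.3).

Their separate results for exactly known dynamics are not treated here.

| | Luo et al. (2025) | Doriguello (2026) | This paper |
|---|---|---|---|
| Backward passes | $O(\log(H/\epsilon))$ | 1 | 1 |
| Variance estimates and one-sided errors | yes | yes | no |
| Comparison with the variance of $V^*$ | yes | yes | no |
| Total-variance lemma | yes | yes | no |
| Imported estimator | Montanaro | Kothari–O'Donnell | amplitude estimation |
| Range of $\epsilon$ | $(0,\sqrt H]$ | $(0,\sqrt H]$ | $(0,H]$ |

*Table 1. Ingredients of three proofs of the $H^{2.5}/\epsilon$ rate.*

Several ideas come from earlier work. Controlling variances through squared value functions, and then solving a self-bounding inequality, is common in classical reinforcement learning (Zhang et al., 2021; Ren et al., 2021). The closest precedent for our potential is Chen et al. (2026). They bound the error accumulated under every policy through a quadratic function of an *optimistic* iterate, and they maintain optimism with empirical-variance bonuses. Our observation is that in backward induction the potential itself pays for any failure of optimism, so no bonus is needed. Our estimator is a stripped-down form of the dyadic method of Heinrich (2002), Montanaro (2015) and Hamoudi (2021). We prove its guarantee in full so that the problem of unknown variance is not left inside a citation.

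## 2. Preliminaries

**Notation:** We write $[n]=\{0,\dots,n-1\}$ and $L=\log_2(2H)$. Scalar functions and inequalities act on vectors entry by entry. Logarithms inside $O(\cdot)$ are taken to be at least 1.

**MDP Preliminaries:** The state and action sets are $\mathcal S$ and $\mathcal A$. At time $h\in[H]$, action $a$ in state $s$ earns a known reward $r_h(s,a)\in[0,1]$, and the next state has an unknown distribution $P_{h|s,a}$. For $v\in\mathbb R^{\mathcal S}$, put
$$(P_hv)(s,a)=P_{h|s,a}^{\mathrm T}v,\qquad \sigma_h^2(v)=P_hv^2-(P_hv)^2 .$$
The values of a policy $\pi:\mathcal S\times[H]\to\mathcal A$ and the optimal values are determined by $V_H^\pi=V_H^*=0$ and
$$Q_h^\pi=r_h+P_hV^\pi_{h+1},\qquad V_h^\pi(s)=Q_h^\pi(s,\pi(s,h)),$$
$$Q_h^*=r_h+P_hV^*_{h+1},\qquad V_h^*(s)=\max_aQ_h^*(s,a).$$
Thus $V_h^\pi\le V_h^*$ and $Q_h^\pi\le Q_h^*$. As in Luo et al., a family $\{\hat V_h\}$ or $\{\hat Q_h\}$ is *$\epsilon$-optimal* if every entry, at every $h\in[H]$, is within $\epsilon$ of the optimal one. A policy is $\epsilon$-optimal if $\{V_h^\pi\}$ is.

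**Quantum Preliminaries:** A query is one use of an oracle or its inverse, possibly controlled. Operations that do not involve the oracle are free. Like Luo et al., we ignore the rounding of stored numbers.

## 3. Generative Model Setting

**Definition 3.1 (Generative models).** A classical query at $(s,a,h)$ returns a fresh sample from $P_{h|s,a}$. A quantum generative model is a unitary
$$\mathcal G:\ |s,a,h\rangle|0\rangle|0\rangle\mapsto|s,a,h\rangle\sum_{s'}\sqrt{P_{h|s,a}(s')}\,|s'\rangle|j_{s,a,h,s'}\rangle ,$$
where the last register holds arbitrary unit vectors.

**Theorem 3.2 (Amplitude estimation; Brassard et al., 2002, Theorem 12).** *Let $U$ be a unitary, let $\alpha$ be the probability that a designated qubit of $U|0\rangle$ reads 1, and let $T\ge1$ be an integer. With $O(T)$ queries to $U$, one can output $\hat\alpha\in[0,1]$ such that*
$$|\hat\alpha-\alpha|\le \frac{2\pi\sqrt{\alpha(1-\alpha)}}{T}+\frac{\pi^2}{T^2}$$
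*with probability at least $8/\pi^2$.*

Let $p=P_{h|s,a}$ and let $g\in[0,1]^{\mathcal S}$ be known. Apply $\mathcal G$ and rotate an extra qubit to $\sqrt{1-g(s')}|0\rangle+\sqrt{g(s')}|1\rangle$. This qubit reads 1 with probability $\alpha=p^{\mathrm T}g$.

For $n\ge1$, let $\mathbf{AE}_{n,\zeta}(p,g)$ be the median $\hat\alpha$ of $O(\log(1/\zeta))$ runs of Theorem 3.2 with $T=\lceil2\pi n\rceil$. It costs $O(n\log(1/\zeta))$ queries. With probability at least $1-\zeta$,
$$|\hat\alpha-\alpha|\le\frac{\sqrt\alpha}{n}+\frac1{4n^2}\le\theta\alpha+\frac1{\theta n^2}\qquad\text{for all }\theta\in(0,1],\tag{1}$$
where the second step is the AM–GM inequality.

### 3.1 Technical Overview of QBI

The Jensen gap of the concave function $x(2H-x)$ is exactly the variance. If we apply this function to the computed values, it therefore drops in expectation by $\sigma^2$ at each step, apart from a term proportional to the estimation error. A multiple of that drop pays for an error proportional to $\sigma^2$. The algorithm never has to know $\sigma^2$.

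**Lemma 3.3 (Stability of backward induction).** *Let $0<\lambda\le1/(4H)$ and $Q_0,\dots,Q_{H-1}\in[0,H]^{\mathcal S\times\mathcal A}$. Put $V_H=0$ and $V_h(s)=\max_aQ_h(s,a)$, and let $\hat\pi(s,h)$ be any maximizer. Suppose that*
$$|Q_h-r_h-P_hV_{h+1}|\le\lambda\bigl(\sigma_h^2(V_{h+1})+H\bigr)\qquad\text{for all }h\in[H].\tag{2}$$
*Then, with $\beta=4\lambda H^2$, for all $h\in[H]$,*
$$V_h^*-\beta\le V_h\le V_h^{\hat\pi}+\beta,\qquad Q_h^*-\beta\le Q_h\le Q_h^{\hat\pi}+\beta .$$

To achieve (2), we center the function at a rough estimate of its mean, split it into dyadic scales, and apply (1) to each scale.

> **Algorithm 1** Dyadic Mean Estimation $\mathbf{DME}_\zeta(p,v,\lambda)$
>
> 1. **Require:** $p=P_{h|s,a}$ through $\mathcal G$, a known $v\in[0,H]^{\mathcal S}$, $\lambda\in(0,\frac1{4H}]$, $\zeta\in(0,1)$.
> 2. **Initialize:** $C\gets\{\pm2^j:0\le j\le\lceil\log_2H\rceil\}$, $\ n\gets\frac4\lambda\sqrt{|C|/H}$, $\ \zeta'\gets\zeta/(|C|+1)$.
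> 3. Set $m\gets H\cdot\mathbf{AE}_{n,\zeta'}(p,v/H)$ and $y\gets v-m$.
> 4. Assign each $s'$ to the $c\in C$ of least modulus with $0\le y(s')/c\le1$, taking $c=1$ if $y(s')=0$. Let $g_c$ equal $y/c$ on the states assigned to $c$, and 0 elsewhere.
> 5. **Return:** $m+\sum_{c\in C}c\cdot\mathbf{AE}_{n,\zeta'}(p,g_c)$.

**Lemma 3.4 (Dyadic mean estimation).** *Let $\mu$ and $\sigma^2$ be the mean and variance of $v$ under $p$. With probability at least $1-\zeta$, the output $\hat\mu$ of **DME** satisfies $|\hat\mu-\mu|\le\lambda(\sigma^2+H)$. The number of queries is $O\bigl(\frac{L^{3/2}}{\lambda\sqrt H}\log\frac L\zeta\bigr)$.*

The main algorithm is textbook backward induction with this estimator. Subtracting one constant at the end produces the one-sided guarantees of **QVI-4**.

> **Algorithm 2** Quantum Backward Induction $\mathbf{QBI}(\epsilon,\delta)$
>
> 1. **Require:** $\mathcal G$, $\ \epsilon\in(0,H]$, $\ \delta\in(0,1)$.
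> 2. **Initialize:** $\lambda\gets\epsilon/(8H^2)$, $\ \zeta\gets\delta/(SAH)$, $\ V_H\gets0$.
> 3. For $h=H-1,\dots,0$, do lines 4 and 5.
> 4. For all $s,a$: $\ Q_h(s,a)\gets r_h(s,a)+\mathbf{DME}_\zeta(P_{h|s,a},V_{h+1},\lambda)$, clipped to $[0,H-h]$.
> 5. For all $s$: $\ V_h(s)\gets\max_aQ_h(s,a)$ and $\hat\pi(s,h)\gets\arg\max_aQ_h(s,a)$.
> 6. **Return:** $\hat\pi$, $\ \hat V_h=V_h-\epsilon/2$ and $\hat Q_h=Q_h-\epsilon/2$ for $h\in[H]$.

**Theorem 3.5 (Correctness of QBI).** *With probability at least $1-\delta$, for all $h\in[H]$,*
$$V_h^*-\epsilon\le\hat V_h\le V_h^{\hat\pi}\le V_h^*,\qquad Q_h^*-\epsilon\le\hat Q_h\le Q_h^{\hat\pi}\le Q_h^* .$$

**Theorem 3.6 (Complexity of QBI).** *The number of queries that **QBI** makes to $\mathcal G$ is*
$$O\Bigl(\frac{SAH^{2.5}}{\epsilon}\,\log^{3/2}(2H)\,\log\frac{SAH}\delta\Bigr).$$

Both lemmas and both theorems are proved in Appendix A. Theorem 3.5 is exactly the guarantee of **QVI-4**, whose stated cost for $\epsilon\le\sqrt H$ is
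$$O\Bigl(SA\Bigl(\frac{H^{2.5}}\epsilon+H^3\Bigr)\log^2\frac{H^{1.5}}\epsilon\,\log\frac{SAH\log(H/\epsilon)}\delta\Bigr).$$
In that range $H^{1.5}/\epsilon\ge H$, so Theorem 3.6 implies this bound, logarithms included.

*Remark.* Kothari and O'Donnell (2023, Theorem 1.1) obtain error $\sigma/n$ with $O(n\log(1/\zeta))$ queries. For $n\ge1/(2\lambda\sqrt H)$, this error is at most $\lambda(\sigma^2+H)$. If their estimator is assumed, as in Doriguello (2026), Lemma 3.4 and the factor $\log^{3/2}(2H)$ disappear. The whole proof is then Lemma 3.3 and a union bound.

### 3.2 Speedup on $A$

When Q-values are not required, the maximum over actions can be found in superposition. This extension uses one more known result, which plays no part in Section 3.1. We state it for maxima.

**Theorem 3.7 (Generalized maximum finding; van Apeldoorn et al., 2020, Theorem 49).** *Let $X$, with values in a finite totally ordered set, be the outcome of measuring a register of $U|0\rangle$. Given $\rho,\zeta\in(0,1)$, there is an algorithm making $O(\rho^{-1/2}\log(1/\zeta))$ queries to $U$ with the following property. For every $x$ with $\Pr[X\ge x]\ge\rho$, with probability at least $1-\zeta$ it returns an element of the support of $X$ that is at least $x$.*

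**Theorem 3.8 (Policies and V-values).** *For all $\epsilon\in(0,H]$ and $\delta\in(0,1)$, one can compute $\hat\pi$ and $\{\hat V_h\}$ satisfying the first chain of inequalities in Theorem 3.5, with probability at least $1-\delta$, using*
$$O\Bigl(\frac{S\sqrt AH^{2.5}}\epsilon\,\log^{3/2}(2H)\,\log^2\frac{SAH}\delta\Bigr)$$
*queries to $\mathcal G$.*

Up to logarithms, this rate is due to Doriguello (2026) for $\epsilon\le\sqrt H$. The proof in Appendix B uses Theorem 3.7 as he does, including a treatment of failed estimates that he credits to Chen and de Wolf. Lemma 3.3 replaces the error analysis.

### 3.3 Lower Bounds for Finite-horizon MDPs

Luo et al. import their lower bounds from the discounted case (Wang et al., 2021a). However, $\epsilon$-optimality is required at every time step, so a time-dependent MDP can contain $\Omega(SH)$ unrelated one-step problems, all of which must be solved. This leads to a direct proof, given in Appendix C. The instances are of the bandit type used by Dann and Brunskill (2015) and Domingues et al. (2021).

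**Theorem 3.9 (Lower bounds).** *Let $S\ge3$, $A\ge2$, $H\ge2$ and $0<\epsilon<H/4$. Suppose an algorithm returns one of the following $\epsilon$-optimal outputs with probability at least $0.9$, for every time-dependent MDP of these dimensions and every generative model for it. Then its worst-case number of queries is bounded below as shown.*

| Output | Classical | Quantum |
|---|---|---|
| Q-value functions | $\Omega(SAH^3/\epsilon^2)$ | $\Omega(SAH^2/\epsilon)$ |
| V-value functions, or a policy | $\Omega(SAH^3/\epsilon^2)$ | $\Omega(S\sqrt AH^2/\epsilon)$ |

Theorem 4.7 of Luo et al. assumes $\epsilon<1/2$, has $H^{1.5}$ in place of $H^2$, and loses powers of $\log(1/\epsilon)$, so it follows. The conditions on $S$, $A$ and $H$ are implicit in their reduction as well.

*Remark.* Our instances use time dependence and all time steps, as their Theorem 4.7 allows. We claim nothing for time-independent MDPs. The quantum bound for Q-values cannot come from $Q_0^*$ alone: Theorem 3.8, followed by one call to **AE** per pair $(s,a)$, estimates $Q_0^*$ with $\tilde O(S\sqrt AH^{2.5}/\epsilon+SAH/\epsilon)$ queries. For $A=H^3$, fixed $S$ and $\epsilon$, and large $H$, this is below the $\tilde\Omega(SAH^{1.5}/\epsilon)$ bound that their appendix states for $Q_0^*$ as an intermediate step.

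## 4. Conclusion

The $H^{2.5}/\epsilon$ rate follows from amplitude estimation and one stability inequality for ordinary backward induction. The lower bounds follow from a direct-sum bound for biased coins. The quantum upper and lower bounds proved here differ by a factor of $\sqrt H$, up to logarithms, and we do not close this gap.

## A. Correctness and Complexity of QBI

### A.1 Proof of Lemma 3.3

On $[0,H]$, the function $\varphi(x)=x(2H-x)$ is increasing, $2H$-Lipschitz and at most $H^2$. Define
$$B_h=2\lambda\bigl(\varphi(V_h)+H(H-h)\bigr),$$
so that $B_H=0$ and $B_h\le\beta$.

Fix $(s,a,h)$ and put $p=P_{h|s,a}$. Let $\mu$ and $\sigma^2$ be the mean and variance of $V_{h+1}$ under $p$, and let $e=Q_h(s,a)-r_h(s,a)-\mu$. Rewards are nonnegative, so $V_h(s)\ge Q_h(s,a)\ge\mu-|e|$. Both $V_h(s)$ and $\mu$ lie in $[0,H]$, and hence
$$\varphi(V_h(s))\ge\varphi(\mu)-2H|e| .$$
Since $\varphi$ is quadratic, $p^{\mathrm T}\varphi(V_{h+1})=\varphi(\mu)-\sigma^2$. Subtracting, and then using (2) and $4\lambda H\le1$, we get
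$$B_h(s)-p^{\mathrm T}B_{h+1}\ \ge\ 2\lambda(\sigma^2+H)-4\lambda H|e|\ \ge\ 2|e|-|e|\ =\ |e|.\tag{3}$$

We now show by backward induction that $V_h^*-V_h\le B_h$ and $V_h-V_h^{\hat\pi}\le B_h$. Both hold at $h=H$. If they hold at $h+1$, then (3) gives, for all $(s,a)$,
$$\begin{aligned}
Q_h^*(s,a)-Q_h(s,a)&=p^{\mathrm T}(V_{h+1}^*-V_{h+1})-e\le B_h(s),\\
Q_h(s,a)-Q_h^{\hat\pi}(s,a)&=p^{\mathrm T}(V_{h+1}-V_{h+1}^{\hat\pi})+e\le B_h(s).
\end{aligned}$$
Taking an optimal action in the first line and $a=\hat\pi(s,h)$ in the second completes the induction. As $B_h\le\beta$, all four claimed inequalities follow. ∎

### A.2 Proof of Lemma 3.4

Conditioned on the earlier calls, each of the $|C|+1$ calls to **AE** fails with probability at most $\zeta'$. So all of them satisfy (1) with probability at least $1-\zeta$. Assume that they do.

Since $n\ge16\sqrt H$, inequality (1) with $\theta=1/n$ gives $|m-\mu|\le2H/n\le\sqrt H$. Thus
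$$p^{\mathrm T}y^2=\sigma^2+(m-\mu)^2\le\sigma^2+H.$$

Since $m\in[0,H]$, we have $|y|\le H$, so every state is assigned to some $c$. Either $|c|=1$ and $|y(s')|\le1$, or $|c|<2|y(s')|$. Therefore
$$\sum_cc\,g_c=y,\qquad\sum_cc^2g_c\le2y^2+1 .$$
Apply (1) to $g_c$ with $\theta=\lambda|c|/4$, which is at most 1 because $|c|\le2H$. Multiplying by $|c|$ and summing gives
$$|\hat\mu-\mu|\le\frac\lambda4\sum_cc^2\,p^{\mathrm T}g_c+\frac{4|C|}{\lambda n^2}\le\frac\lambda4(2\sigma^2+2H+1)+\frac{\lambda H}4\le\lambda(\sigma^2+H).$$
The cost is $(|C|+1)\cdot O(n\log(1/\zeta'))$, and $|C|=O(L)$. ∎

### A.3 Correctness of QBI (Proof of Theorem 3.5)

Since $\epsilon\le H$, we have $\lambda\le1/(8H)$. Clipping ensures $0\le V_{h+1}\le H-h-1$, so Lemma 3.4 applies to each call of **DME**, whatever the earlier outcomes. By a union bound, all $SAH$ calls succeed with probability at least $1-\delta$.

The target $r_h+P_hV_{h+1}$ lies in $[0,H-h]$, so clipping does not increase the error, and (2) holds. Apply Lemma 3.3, in which $\beta=\epsilon/2$, and subtract $\epsilon/2$ throughout. ∎

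### A.4 Complexity of QBI (Proof of Theorem 3.6)

There are $SAH$ calls to **DME**, and $1/(\lambda\sqrt H)=8H^{1.5}/\epsilon$. By Lemma 3.4, each call costs $O(H^{1.5}\epsilon^{-1}L^{3/2}\log(SAH/\delta))$ queries. ∎

## B. Speedup on $A$ (Proof of Theorem 3.8)

We replace lines 4 and 5 of **QBI**. Fix $(s,h)$ and the already computed $V_{h+1}$. Let $\bar Q(a)=r_h(s,a)+P_{h|s,a}^{\mathrm T}V_{h+1}$, and let $b(a)$ be the right side of (2) at $(s,a)$. Call a pair $(q,a)$ *good* if $|q-\bar Q(a)|\le b(a)$. Order pairs lexicographically.

Let $U$ prepare the uniform superposition of actions, compute line 4 with failure probability $\eta\le1/2$ and with measurements deferred, and record $X=(q,a)$. The query schedule of **DME** is fixed in advance, so $U$ costs as much as one call of **DME**.

The good component of $U|0\rangle$ has squared norm at least $1-\eta$. Let $U'$ be $U$ followed by the plane rotation that takes $U|0\rangle$ to this component, normalized. Then $\|U-U'\|\le2\sqrt\eta$. Under $U'$, every outcome is good and every action has probability at least $1/(2A)$.

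Apply Theorem 3.7 to $U'$ with $\rho=1/(2A)$, taking for $x$ the least outcome whose action maximizes $\bar Q-b$. It makes $K=O(\sqrt A\log(SH/\delta))$ queries. Except with probability $\delta/(2SH)$, it returns a good pair $(q,\hat a)$ with
$$q\ge\bar Q(a)-b(a)\qquad\text{for all }a.\tag{4}$$
Running it with $U$ instead changes the final state by at most $2K\sqrt\eta$ in norm, and any probability by at most $4K\sqrt\eta$. With $\eta=(\delta/(8KSH))^2$, the failure probability is thus at most $\delta/(SH)$. Set $V_h(s)=q$ and $\hat\pi(s,h)=\hat a$.

For the analysis only, define $Q_h(s,\hat a)=q$ and $Q_h(s,a)=\min\{q,\bar Q(a)\}$ for $a\ne\hat a$. If all $SH$ searches succeed, goodness and (4) show that this table satisfies (2), with maximum $V_h(s)$ attained at $\hat\pi(s,h)$. Lemma 3.3 now gives the claim for $\hat V_h=V_h-\epsilon/2$. The total cost is that of $SHK$ calls to $\mathbf{DME}_\eta$, and $\log(L/\eta)=O(\log(SAH/\delta))$. ∎

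## C. Lower Bounds

### C.1 A Problem about Coins

Let $0<\Delta\le1/2$, $p_0=\frac12-\Delta$ and $p_1=\frac12+\Delta$. An unknown matrix $x\in\{0,1\}^{M\times k}$ has at most one 1 in each row. Coin $(i,j)$ shows 1 with probability $p_{x_{ij}}$, and 0 otherwise. A classical query tosses a chosen coin. A quantum query applies $R_{x_{ij}}$ to a qubit, controlled on the index $(i,j)$, where $R_b$ is the rotation by $\arcsin\sqrt{p_b}$.

**Lemma C.1.** *Finding the set of nonzero rows of $x$ with probability at least $0.9$ requires $\Omega(Mk/\Delta^2)$ classical queries, or $\Omega(M\sqrt k/\Delta)$ quantum queries.*

The classical part is the usual change of measure. The quantum part is the adversary method of Ambainis (2002), which Wang et al. (2021b) also apply to coin oracles.

**Proof.** *Classical queries.* Let $N_{ij}$ be the expected number of tosses of coin $(i,j)$ on input $x=0$. Compare this input with the one whose only 1 is at $(i,j)$. Their correct answers differ, so the two transcripts are at total variation distance at least $0.8$.

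The two runs can be coupled to agree until that coin is first tossed, so $N_{ij}\ge0.8$. If $\Delta\le1/4$, Pinsker's inequality and the chain rule for relative entropy also give
$$2(0.8)^2\le N_{ij}\,\mathrm{KL}(p_0\|p_1)\le N_{ij}\frac{(2\Delta)^2}{p_1(1-p_1)}\le\frac{64}3\Delta^2N_{ij}.$$
Hence $N_{ij}\ge1/(20\Delta^2)$ for every $\Delta\le1/2$. Summing over $(i,j)$ gives the classical bound.

*Quantum queries.* Defer all measurements, and let $\psi_t(x)$ be the state after $t$ of the $T$ queries. Draw the rows of $x$ independently: a row is zero with probability $1/2$, and has its 1 in column $j\in\{1,\dots,k\}$ with probability $1/(2k)$. Let $x^{i,0}$ and $x^{i,j}$ be $x$ with row $i$ replaced by zero and by the $j$th unit vector, respectively. Define
$$\Phi_t=\frac1k\sum_{i=1}^M\sum_{j=1}^k\mathbb E\,\bigl|\langle\psi_t(x^{i,0})|\psi_t(x^{i,j})\rangle\bigr| .$$
Then $\Phi_0=M$. At the end each pair of states has trace distance at least $0.8$, so $\Phi_T\le0.6M$.

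Fix a query, and let $w_{ij}(x)$ be the squared amplitude with which it addresses coin $(i,j)$. Then $\sum_{i,j}w_{ij}(x)\le1$. The oracles for $x^{i,0}$ and $x^{i,j}$ differ only at that coin, and
$$\|R_0^\dagger R_1-I\|\le\arcsin(2\Delta)\le\pi\Delta.$$
The query therefore changes the corresponding inner product by at most
$$\pi\Delta\sqrt{w_{ij}(x^{i,0})\,w_{ij}(x^{i,j})}\le\pi\Delta\sqrt k\,\Bigl(\frac{w_{ij}(x^{i,0})}2+\frac{w_{ij}(x^{i,j})}{2k}\Bigr).$$
Conditioning on row $i$ shows that the expression in parentheses has expectation at most $\mathbb E\,w_{ij}(x)$. Summing gives $|\Phi_{t+1}-\Phi_t|\le\pi\Delta/\sqrt k$. Hence $T\ge0.4M\sqrt k/(\pi\Delta)$. ∎

### C.2 Lower Bounds for Finite-horizon MDPs (Proof of Theorem 3.9)

Take $\mathcal S=[S]$, $\mathcal A=[A]$ and $\Delta=\min\{1/2,\,4\epsilon/H\}$. States 0 and 1 are absorbing. The reward is 1 in state 1 and 0 elsewhere.

Call $(s,h)$ *active* if $s\ge2$ and $h\le H/2-1$. There are $N=(S-2)\lfloor H/2\rfloor\ge SH/9$ active pairs. At an active pair, each action $a\ge1$ tosses its own coin and moves to the state shown. Action 0 moves to state 1 with a known probability $p_*$, and to state 0 otherwise. All remaining transitions from states $s\ge2$ lead to state 0.

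Let $\mathcal G$ rotate the span of $|0\rangle$ and $|1\rangle$ in the next-state register by $\arcsin\sqrt{P_{h|s,a}(1)}$. Then one classical or quantum query to the MDP can be simulated with one coin query of the same kind.

At an active pair, every policy $\pi$ satisfies
$$Q_h^\pi(s,a)=Q_h^*(s,a)=(H-1-h)\,P_{h|s,a}(1),$$
and $D_h:=(H-1-h)\Delta\ge\min\{H/4,\,2\epsilon\}>\epsilon$. Each output now solves an instance of Lemma C.1.

- **Q-values.** Take any $p_*$ and make each coin its own row, so $M=N(A-1)$ and $k=1$. The two possible values of $Q_h^*(s,a)$ differ by $2D_h>2\epsilon$, so the output determines every $x_{ij}$.
- **V-values.** Take $p_*=p_0$ and let the coins of each active pair form a row, so $M=N$ and $k=A-1$. The value $V_h^*(s)$ is larger by $2D_h>2\epsilon$ when the row is nonzero.
- **Policies.** Use the same rows with $p_*=1/2$. On a zero row, every action other than 0 loses $D_h>\epsilon$. On a nonzero row, action 0 loses $D_h$. So an $\epsilon$-optimal policy chooses action 0 exactly on the zero rows.

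Since $1/\Delta\ge H/(4\epsilon)$, $N\ge SH/9$ and $A-1\ge A/2$, Lemma C.1 gives all the stated bounds. ∎
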